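\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ctwo}{c_{2}}
\newcommand{\cfrob}{c_{\mathrm F}}
\newcommand{\nuc}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Td}{T_n^{\otimes d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MaxSE}{\operatorname{MaxSE}}
\newcommand{\MeanSE}{\operatorname{MeanSE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Asymptotics of Real Factorization Costs\\
for Pure-DP Prefix Counting in Every Dimension}
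\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The costs \(\cfrob\) and \(\ctwo\) of a workload determine the least mean and
maximum squared errors of its Laplace matrix mechanisms. Bhowmik and Hasan
showed that both have order \((\log n)^{3/2}\) for the prefix-sum matrix
\(T_n\). We prove that, for every fixed \(d\geq1\) and over arbitrary real
factors, both costs of the \(d\)-dimensional prefix workload \(\Td\) equal
\((\kappa_d^{3/2}+o(1))(\log n)^{3d/2}\), with a single constant
\(\kappa_d>0\). For \(d\geq2\) this determines the exponent: Euclidean
factorization norms give only \(d\), and the aggregate-width inequality cannot
give more than \(d+1/2\). For \(d=1\) we show
\(0.206<\kappa_1^{3/2}<0.281\) and bound the relative remainder by
\(O(\log\log n/\log n)\). The two optimized squared errors for continual
counting are therefore both \((K+o(1))\eps^{-2}\log_2^3n\), where
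\(0.0282<K<0.0526\). The upper bound improves the constants \(0.0778\) and
\(0.0710\) of Arkhipov and Kalinin without numerical optimization. The
constant \(\kappa_d\) is identified by a variational formula, not in closed
form, and the lower bounds concern Laplace matrix mechanisms only.
\end{abstract}

\section{Introduction}

The workload of continual counting~\cite{dnpr,css} is the \(n\times n\) matrix
\(T_n(i,j)=\one\{j\leq i\}\). Its Kronecker power \(\Td\) maps a histogram on
\([n]^d\) to its cumulative distribution function, and every axis-parallel
range count is a signed sum of at most \(2^d\) of these answers. A Laplace
matrix mechanism~\cite{li} for an \(N\times N\) workload \(A\) is specified by
a factorization \(A=LR\). Its best mean and maximum squared errors are
\(2\eps^{-2}\) times the squares of
\begin{equation}
 \cfrob(A)=\inf_{A=LR}\frac{\norm L_{\mathrm F}}{\sqrt N}\norm R_{1\to1},
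 \qquad
 \ctwo(A)=\inf_{A=LR}\norm L_{2\to\infty}\norm R_{1\to1}.
 \label{eq:costs}
\end{equation}
Here \(\norm L_{2\to\infty}\) is the largest \(\ell_2\) norm of a row,
\(\norm R_{1\to1}\) is the largest \(\ell_1\) norm of a column, and all real
factors of finite inner dimension are allowed.

Bhowmik and Hasan~\cite[Theorem~1.1]{bh} proved that
\begin{equation}
 c(\log(n+1))^{3/2}\leq\cfrob(T_n)\leq\ctwo(T_n)\leq C(\log(n+1))^{3/2}
 \label{eq:bh}
\end{equation}
for absolute constants \(c,C>0\). Harrison and Leeman~\cite{hl} have since
obtained the corresponding error order for all pure-DP mechanisms. These
results leave three questions about \eqref{eq:costs}: whether the two costs
are asymptotically equal, how large their leading constants are, and whether
each further dimension costs another full factor \((\log n)^{3/2}\). We answer
the first and third affirmatively. For \(d=1\) we answer the second to within
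a factor \(1.37\).

\subsection{Results}

The leading constant is expressed through the \(2/3\)-nuclear power used
in~\cite{bh},
\begin{equation}
 \nuc(A)=\inf\Bigl\{\sum_q\lambda_q^{2/3}:A=\sum_qu_qv_q\tp\Bigr\},
 \qquad \lambda_q=\norm{u_q}_2\norm{v_q}_1,
 \label{eq:nuc}
\end{equation}
where the sums are finite. Put
\begin{equation}
 \kappa_d=\inf_{n\geq1}\frac{\nuc(\Td)}{\bigl((n+1)\log(n+1)\bigr)^d}.
 \label{eq:kappa}
\end{equation}

\begin{theorem}[Sharp factorization asymptotics in every dimension]
\label{thm:main}
For every \(d\geq1\) one has \(\kappa_d>0\), and
\begin{equation}
 \kappa_d^{3/2}(\log(n+1))^{3d/2}
 \leq\cfrob(\Td)\leq\ctwo(\Td)
 \leq\bigl(\kappa_d^{3/2}+o(1)\bigr)(\log(n+1))^{3d/2}.
 \label{eq:main}
\end{equation}
The lower bound holds for all \(n\geq1\), and \(o(1)\) refers to
\(n\to\infty\) with \(d\) fixed.
\end{theorem}

In particular, \(\kappa_1^{3/2}\) is the largest admissible \(c\) in
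\eqref{eq:bh}, and any larger number is an admissible \(C\) for large \(n\).
The next theorem makes this case quantitative.

\begin{theorem}[The one-dimensional constant and remainder]
\label{thm:one}
One has
\begin{equation}
 \frac{40}{243\pi^2}\Bigl(\frac87\Bigr)^7\leq\kappa_1^3
 \leq\frac{2.121}{(\log20)^3},
 \qquad\text{so that}\qquad 0.348<\kappa_1<0.429.
 \label{eq:numbers}
\end{equation}
Moreover, for every \(n\geq1\),
\begin{align}
 \kappa_1\log(n+1)&\leq\nuc(T_n)/n<\kappa_1\log n+7,
 \label{eq:rem-nuc}\\
 \kappa_1\log(n+1)&\leq\cfrob(T_n)^{2/3}\leq\ctwo(T_n)^{2/3}
 \leq\kappa_1\log n+\log(12+\log n)+10.
 \label{eq:rem-cost}
\end{align}
\end{theorem}

\begin{corollary}[Optimized squared errors]
\label{cor:error}
Fix \(d\geq1\) and \(\eps>0\). Over Laplace matrix mechanisms for \(\Td\), the
infima of \(\MaxSE\) and of \(\MeanSE\) are both
\((2\kappa_d^3+o(1))\eps^{-2}(\log n)^{3d}\). For \(d=1\) this is
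\[
 (K+o(1))\,\frac{\log_2^3n}{\eps^2},\qquad 0.0282<K<0.0526.
\]
\end{corollary}

Corollary~\ref{cor:sides} gives the order of both costs for grids with unequal
side lengths.

\subsection{The baselines being improved}

For \(d=1\), the bounds on the coefficient of \(\eps^{-2}\log_2^3n\) over
arbitrary real factors compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Lower bound & Upper, \(\MeanSE\) & Upper, \(\MaxSE\)\\
\midrule
Bhowmik--Hasan~\cite{bh} (not optimized) & \(\approx2\cdot10^{-9}\) & \(2\) & \(2\)\\
Arkhipov--Kalinin~\cite{ak} & none & \(0.0710\) & \(0.0778\)\\
Corollary~\ref{cor:error} & \(0.0282\) & \(0.0526\) & \(0.0526\)\\
\bottomrule
\end{tabular}
\end{center}

For \(d\geq2\), Kronecker products of factorizations give the upper order
\((\log n)^{3d/2}\). The difficulty is the lower bound, since an arbitrary
factorization need not respect the product structure. The Euclidean norm
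\(\gamma_2\leq\ctwo\) is multiplicative, but it has order only \((\log n)^d\)
on \(\Td\)~\cite{mnt}.

\begin{remark}[The width inequality stops at exponent \(d+1/2\)]
\label{rem:width}
Let \(D_k(A)\) be the least sum of Euclidean distances from the columns of
\(A\) to a \(k\)-dimensional subspace. The lower bound of
\cite[Theorem~B.4]{bh} for \(\nuc(A)\) is a constant times
\(\sum_kk^{-2/3}D_k(A)^{2/3}\). Put \(N=n^d\). The \(j\)-th singular value of
\(T_n\) is \(O(n/j)\), so that of \(\Td\) is \(O_d(Nj^{-1}\log^{d-1}(j+1))\).
By Cauchy--Schwarz, \(D_k(\Td)=O_d(N^{3/2}k^{-1/2}\log^{d-1}(k+1))\). The sum
is thus \(O_d(N(\log n)^{(2d+1)/3})\), which corresponds to cost
\((\log n)^{d+1/2}\). Theorem~\ref{thm:main} exceeds this by a factor
\((\log n)^{(d-1)/2}\).
\end{remark}

\subsection{Proof architecture}

To prove \(\kappa_d>0\), we test a rank-one representation against the Haar
functions of all dyadic boxes of one volume. A single atom concentrated near a
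point can correlate with boxes of many shapes at once. Boxes of very different
shapes have small intersections, however, so deleting a few entries of the
test matrix removes this advantage. Large atoms are projected out, and the
resulting estimates can be summed over volumes (Appendix~\ref{sec:boxes}).

For the upper bound in \eqref{eq:main}, a representation on a small grid is
applied digit by digit to words in which all letters are equally frequent. All
rows of \(L\) then have the same norm, as do all columns of \(R\), and
H\"older's inequality becomes an equality (Appendix~\ref{sec:words}).

The lower bound in \eqref{eq:numbers} integrates a weighted rank inequality
over Fourier cutoffs (Appendix~\ref{sec:fourier}). The upper bound replaces
the interval indicators of a tree by piecewise linear hats, which have the
same sensitivity and approximate a step better (Appendix~\ref{sec:spline}).
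The remainder estimates come from extracting representations of small prefix
matrices out of windows of consecutive atoms of a large one
(Appendix~\ref{sec:remainder}).

\subsection{Claim boundary}

The theorems concern the costs \eqref{eq:costs}. We do not assert that general
private mechanisms obey the lower bound with exponent \(3d/2\) when
\(d\geq2\), or with constant \(\kappa_1\) when \(d=1\). The exact numerical
value of \(\kappa_1\) is not determined.

\section{Related work and positioning}

\paragraph{Upper bounds under pure differential privacy.}
The binary tree mechanism~\cite{dnpr,css} has squared error
\(O(\eps^{-2}\log^3n)\), and tensor Haar wavelets give
\(O_d(\eps^{-2}\log^{3d}n)\) in dimension \(d\)~\cite{xwg}. In one dimension
the constant has been reduced by combining redundant
measurements~\cite{hay,honaker} and by wider trees with
subtraction~\cite{apst}. Arkhipov and Kalinin~\cite{ak} obtain their constants
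by recursively lifting numerically optimized factorizations of \(T_{1024}\).
Their Theorem~2.5 already implies that \(\cfrob(T_n)/(\log n)^{3/2}\) and
\(\ctwo(T_n)/(\log n)^{3/2}\) each converge. It does not compare the two
limits or identify them with \eqref{eq:kappa}.

\paragraph{Lower bounds.}
For factors with entries in \(\{0,1\}\), the order \((\log n)^{3/2}\) is due
to~\cite{ak}. Concurrently with~\cite{bh}, Lin, Mirrokni and
Woodruff~\cite{lmw} and Bulanek et al.~\cite{bkmns} used Haar tests to obtain
this order for \(\ctwo(T_n)\) up to powers of \(\log\log n\). The latter paper
also connects \(\ctwo\) with the space of turnstile sketches. For arbitrary
pure-DP mechanisms, Harrison and Leeman~\cite[Theorem~1]{hl} prove
\(\MeanSE=\Omega(\eps^{-2}\log^3(n\eps))\) when \(\eps\leq1\) and \(n\eps\) is
large. They and Bairaktari, Dahl and Larsen~\cite{bdl} also settle the order
of the expected maximum error. These are statements about one-dimensional
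counting up to constant factors.

\paragraph{Euclidean factorization norms and nuclear quasi-norms.}
Mathias~\cite{mathias} estimated \(\gamma_2(T_n)\) through a generalized
circulant, and Appendix~\ref{sec:fourier} starts from the same kind of
diagonalization. For \(p\)-nuclear operators with \(p<1\), see Hinrichs and
Pietsch~\cite{hp}. In~\cite{bh,lmw} the sum in \eqref{eq:nuc} serves as a lower
bound for the costs. Theorem~\ref{thm:main} shows that for prefix workloads
this bound is asymptotically exact.

\section{Preliminaries}

Logarithms without a subscript are natural. The symbols \(c_d,C_d\) denote
positive constants depending only on \(d\), which may change between
statements. Matrices are paired by \(\langle A,B\rangle=\tr(A\tp B)\).

\subsection{The mechanism and its errors}

Given \(A=LR\), the mechanism releases \(L(Rx+Z)\), where \(Z\) has independent
Laplace coordinates of scale \(\norm R_{1\to1}/\eps\). It is \(\eps\)-DP for
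inputs at \(\ell_1\) distance at most one. The error in coordinate \(i\) is
centered and has variance
\(2\eps^{-2}\norm{L_{i,\cdot}}_2^2\norm R_{1\to1}^2\). The maximum and the
average of these variances are \(\MaxSE\) and \(\MeanSE\). Hence, as
in~\cite{ak,bh},
\begin{equation}
 \inf_{A=LR}\MaxSE=2\eps^{-2}\ctwo(A)^2,\qquad
 \inf_{A=LR}\MeanSE=2\eps^{-2}\cfrob(A)^2.
 \label{eq:errors}
\end{equation}

\subsection{The critical nuclear power}

The terms \(u_qv_q\tp\) in \eqref{eq:nuc} are called \emph{atoms}, and zero
atoms are always discarded. Replacing \((u_q,v_q)\) by \((tu_q,v_q/t)\) for a
suitable \(t=t_q\) makes any representation \emph{balanced}:
\begin{equation}
 \norm{u_q}_2^2=\norm{v_q}_1=\lambda_q^{2/3}\quad\text{for all }q.
 \label{eq:balanced}
\end{equation}
We use H\"older's inequality for nonnegative sequences in the form
\begin{equation}
 \sum_q(a_qb_q)^{2/3}\leq
 \Bigl(\sum_qa_q^2\Bigr)^{1/3}\Bigl(\sum_qb_q\Bigr)^{2/3}.
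 \label{eq:holder}
\end{equation}
Directly from its definition, \(\nuc\) is subadditive and is unchanged by
adding zero rows or columns. It does not increase on passing to a submatrix or
on multiplying from the left by an orthogonal projection. The cost \(\ctwo\)
is also monotone under taking submatrices.

\begin{lemma}[Consequences of H\"older's inequality]
\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If \(A\) is \(N\times N\), then
\(\nuc(A)/N\leq\cfrob(A)^{2/3}\leq\ctwo(A)^{2/3}\).
\item[(b)] The diagonal blocks of a block matrix satisfy
\(\sum_a\nuc(A_{aa})\leq\nuc(A)\).
\item[(c)] If \(A=\sum_qu_qv_q\tp\) has \(M\) columns, then
\(\nuc(A)\leq M^{1/3}(\sum_q\lambda_q)^{2/3}\).
\item[(d)] If \(P\) is \(m\times m\) and positive semidefinite, then
\(\nuc(PT_m)\leq m(\tr P)^{2/3}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the transfer used in~\cite{bh,lmw}. Applying \eqref{eq:holder} to
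the columns of \(L\) and the rows of \(R\) gives
\(\nuc(LR)\leq\norm L_{\mathrm F}^{2/3}(N\norm R_{1\to1})^{2/3}\), and
\(\norm L_{\mathrm F}\leq\sqrt N\norm L_{2\to\infty}\).
For (b), restrict an atom to each diagonal block and apply \eqref{eq:holder}
to the sum over blocks. For (c), use one atom per column, apply
\eqref{eq:holder} with \(a_q=1\), and note that
\(\sum_j\norm{Ae_j}_2\leq\sum_q\lambda_q\).
For (d), write \(P=\sum_is_iz_iz_i\tp\) with an orthonormal basis \((z_i)\).
Then
\[
 \nuc(PT_m)\leq\sum_i\bigl(s_i\sqrt m\,\norm{T_m\tp z_i}_2\bigr)^{2/3}
 \leq m^{1/3}\norm{T_m}_{\mathrm F}^{2/3}(\tr P)^{2/3},
\]
and \(\norm{T_m}_{\mathrm F}\leq m\).
\end{proof}

\section{Interpretation and limitations}

\subsection{What the common constant says}

In every fixed dimension, requiring small variance for each query costs only a
factor \(1+o(1)\) more than requiring it on average. Kronecker products give
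\(\kappa_d\leq\kappa_1^d\), and the positivity of \(\kappa_d\) means that
factorizations without product structure can save at most a factor depending
on \(d\). We do not estimate that factor sharply.

By \eqref{eq:rem-nuc}, the value of \(\nuc(T_n)\) at a single \(n\geq2\)
determines \(\kappa_1\) to within \(7/\log n\). We do not know whether the
\(\log\log n\) term in \eqref{eq:rem-cost} is necessary.

\subsection{Mechanism and privacy scope}

For \(d=1\) the output is \(T_nx+LZ\). Its noise can be drawn before the stream
arrives, so the upper bounds are attained by continual mechanisms with a known
horizon. Time and memory are not optimized here, whereas~\cite{ak} includes an
implementation in logarithmic space. Approximate privacy and expected maxima
are not treated.

\subsection{Attribution}

The use of \(\nuc\) and the dyadic Hardy estimate in
Appendix~\ref{sec:remainder} follow~\cite{bh}. Testing against Haar functions
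of boxes of equal volume is Roth's method~\cite{roth}.
Lemma~\ref{lem:trim} was suggested by the Nikol'skii inequalities for
hyperbolic crosses~\cite{temlyakov}. Appendix~\ref{sec:words} combines
recursive lifting, as in~\cite{ak}, with the restriction to balanced words
that Andersson and Pagh~\cite{ap} introduced for the binary tree.
Lemma~\ref{lem:rank} is a case of Rotfel'd's trace inequality~\cite{rotfeld}.
Multilevel systems of hat functions are standard in numerical
analysis~\cite{bpx}, and the averaging of adjacent levels in
Appendix~\ref{sec:spline} is in the spirit of~\cite{hay,honaker}. All of these
ingredients are proved below in the form needed.

\section{Conclusion}

The two real factorization costs of the \(d\)-dimensional prefix workload have
exponent \(3d/2\) and a common leading constant, given by the critical nuclear
power. For continual counting, the leading constant of the optimized squared
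error lies between \(0.0282\) and \(0.0526\) in binary-logarithm units.
Evaluating \(\kappa_1\) exactly and determining the dependence of \(\kappa_d\)
on \(d\) are left open.

\appendix

\section{Dyadic boxes and the lower bound in every dimension}
\label{sec:boxes}

Let \(n_r=2^{H_r}\) with \(H_r\geq2\) for \(1\leq r\leq d\). Write
\(\Omega=\prod_r[n_r]\) and \(A=T_{n_1}\otimes\cdots\otimes T_{n_d}\). A
\emph{dyadic box} is a product \(Q=I_1\times\cdots\times I_d\subseteq\Omega\)
of dyadic intervals. Its \emph{shape} is
\(\sigma(Q)=(\log_2|I_r|)_{r\leq d}\). The boxes of any one shape partition
\(\Omega\).

\begin{lemma}[Trimming overlaps]
\label{lem:trim}
Let \(\mathcal Q\) be a set of dyadic boxes of common cardinality \(V\), let
\(w\in\R^{\mathcal Q}\), and let \(0<x\leq1\). There is a set
\(\mathcal E\subseteq\mathcal Q\times\Omega\) with \(|\mathcal E|\leq2xV\) such
that, for every \(y\in\Omega\),
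\begin{equation}
 \sum_{Q\ni y,\ (Q,y)\notin\mathcal E}|w(Q)|\leq C_d\,x^{-1/6}\norm w_2.
 \label{eq:trim}
\end{equation}
\end{lemma}

\begin{proof}
The shapes \(\sigma,\sigma'\) of two boxes \(Q,Q'\in\mathcal Q\) have the same
coordinate sum. Therefore
\begin{equation}
 |Q\cap Q'|\leq2^{\sum_r\min(\sigma_r,\sigma'_r)}
 =V2^{-\norm{\sigma-\sigma'}_1/2}
 \leq V2^{-\norm{\sigma-\sigma'}_\infty}.
 \label{eq:intersection}
\end{equation}
List the boxes as \(Q_1,Q_2,\ldots\) in order of nonincreasing \(|w|\), so that
\(|w(Q_j)|\leq j^{-1/2}\norm w_2\). Set \(\delta_j=\log_2(j^3/x)\). Put
\((Q_j,y)\) in \(\mathcal E\) when there is an \(i<j\) with
\[
 y\in Q_i\cap Q_j
 \quad\text{and}\quad
 \norm{\sigma(Q_i)-\sigma(Q_j)}_\infty>\delta_j.
\]
By \eqref{eq:intersection}, \(|\mathcal E|\leq\sum_jj\cdot xj^{-3}V\leq2xV\).

Fix \(y\), and say that \(j\) \emph{survives} if \(y\in Q_j\) and
\((Q_j,y)\notin\mathcal E\). If \(j\) survives, the boxes \(Q_i\ni y\) with
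\(i\leq j\) have distinct shapes, all within distance \(\delta_j\) of
\(\sigma(Q_j)\). Each shape is determined by \(d-1\) of its coordinates, so
there are at most \((2\delta_j+1)^{d-1}\) such boxes. Apply this to the largest
survivor in \([2^l,2^{l+1})\), if there is one. The number of survivors in
that range is at most \((6l+7+2\log_2(1/x))^{d-1}\). Hence the left side of
\eqref{eq:trim} is at most
\[
 \norm w_2\,\bigl(1+\log_2(1/x)\bigr)^{d-1}
 \sum_{l\geq0}2^{-l/2}(6l+7)^{d-1}.
\]
The series converges, and \(x^{1/6}(1+\log_2(1/x))^{d-1}\) is bounded on
\((0,1]\).
\end{proof}

For \(V\) a power of two, let \(\mathcal Q_V\) consist of the dyadic boxes of
cardinality \(V\) whose sides all have length at least \(4\).

\begin{lemma}[The price of one volume]
\label{lem:volume}
Every representation \(A=\sum_qu_qv_q\tp\) satisfies
\[
 \sum_q\min\bigl\{1,(\lambda_qV^{-3/2})^{5/6}\bigr\}\geq c_d|\mathcal Q_V|.
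\]
\end{lemma}

\begin{proof}
Let \(k=|\mathcal Q_V|\), which we may assume positive. Write
\(x_q=\lambda_qV^{-3/2}\), and let \(S\) be the sum on the left.

For a dyadic interval \(I\), let \(\psi_I\) be the Haar function with values
\(1,-1\) on its two halves. If \(|I|=4\ell\geq4\), let \(g_I\) have values
\(-1,1,1,-1\) on its four quarters and vanish elsewhere. Each \(g_I\) is the
difference of the Haar functions of the two halves of \(I\), so the \(g_I\)
are pairwise orthogonal. Define
\(\theta_I(y)=\ell^{-1}\sum_{i\geq y}g_I(i)\). This function vanishes outside
\(I\). At offset \(t=0,\ldots,4\ell-1\) in \(I\), the value of
\(\ell\theta_I\) is \(t\) for \(t\leq\ell\), then \(2\ell-t\) for
\(\ell\leq t\leq3\ell\), and then \(t-4\ell\). Thus \(|\theta_I|\leq1\) and
\(\langle\psi_I,\theta_I\rangle=|I|/2\).

Define \(\psi_Q,g_Q,\theta_Q\) by tensor products. Let \(\Psi\), \(G\) and
\(\Theta\) be the matrices with rows \(\psi_Q\), \(4^dV^{-1}g_Q\) and
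\(\theta_Q\), indexed by \(Q\in\mathcal Q_V\). Then
\begin{equation}
 \begin{gathered}
 GA=\Theta,\qquad \norm G_{2\to2}=4^dV^{-1/2},\qquad \Psi\Psi\tp=VI,\\
 \norm\Theta_{\mathrm F}^2\leq kV,\qquad
 \langle\Psi,\Theta\rangle=2^{-d}kV.
 \end{gathered}
 \label{eq:tests}
\end{equation}

Let \(P\) be the orthogonal projection onto the span of the vectors \(Gu_q\)
with \(x_q>1\). Its rank is at most \(S\), so
\(\norm{P\Psi}_{\mathrm F}^2=V\tr P\leq SV\). With \(w_q=(I-P)Gu_q\),
\[
 (I-P)\Theta=\sum_{x_q\leq1}w_qv_q\tp,
 \qquad \norm{w_q}_2\norm{v_q}_1\leq4^dVx_q.
\]
For each \(q\) with \(x_q\leq1\), apply Lemma~\ref{lem:trim} to \((w_q,x_q)\)
to get a set \(\mathcal E_q\). Let \(\widetilde\Psi\) be \(\Psi\) with all
entries in \(\bigcup_q\mathcal E_q\) replaced by zero. Then
\[
 \norm{\Psi-\widetilde\Psi}_{\mathrm F}^2\leq2V\sum_{x_q\leq1}x_q\leq2SV,
\]
while \eqref{eq:trim} gives
\[
 \bigl|\langle\widetilde\Psi,(I-P)\Theta\rangle\bigr|
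 \leq\sum_{x_q\leq1}\norm{\widetilde\Psi\tp w_q}_\infty\norm{v_q}_1
 \leq4^dC_dV\sum_{x_q\leq1}x_q^{5/6}\leq4^dC_dSV.
\]
Combining these estimates with \eqref{eq:tests},
\begin{align*}
 2^{-d}kV
 &=\langle P\Psi,\Theta\rangle
  +\langle\Psi-\widetilde\Psi,(I-P)\Theta\rangle
  +\langle\widetilde\Psi,(I-P)\Theta\rangle\\
 &\leq(1+\sqrt2)V\sqrt{Sk}+4^dC_dSV.
\end{align*}
After division by \(kV\), this bounds \(S/k\) below by a positive number
depending only on \(d\).
\end{proof}

\begin{theorem}[Product lower bound]
\label{thm:product}
For \(n_r=2^{H_r}\geq4\),
\[
 \nuc(T_{n_1}\otimes\cdots\otimes T_{n_d})\geq c_d\prod_{r=1}^dn_r(H_r-1).
\]
\end{theorem}

\begin{proof}
Fix a representation, multiply the inequality of Lemma~\ref{lem:volume} by
\(V\), and sum over powers of two. There are \(\prod_r(H_r-1)\) shapes with all
sides at least \(4\), and each partitions \(\Omega\). Hence
\(\sum_VV|\mathcal Q_V|=\prod_rn_r(H_r-1)\). On the other side, an atom of
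weight \(\lambda\) contributes
\[
 \sum_V\min\{V,\lambda^{5/6}V^{-1/4}\}
 \leq\Bigl(2+\frac1{1-2^{-1/4}}\Bigr)\lambda^{2/3}\leq9\lambda^{2/3},
\]
by splitting the sum at \(V=\lambda^{2/3}\). Take the infimum over
representations.
\end{proof}

\section{Balanced words and the common constant}
\label{sec:words}

\begin{lemma}[Lifting to the maximum-row cost]
\label{lem:lift}
For every \(d\geq1\),
\[
 \limsup_{n\to\infty}\frac{\ctwo(\Td)^{2/3}}{(\log n)^d}\leq\kappa_d.
\]
\end{lemma}

\begin{proof}
For \(m\geq2\), let \(S_m(i,j)=\one\{j<i\}\) on \([m]\). This is \(T_{m-1}\)
with a zero row and a zero column added, so
\(\nuc(S_m^{\otimes d})=\nuc(T_{m-1}^{\otimes d})\). Fix a balanced
representation \(S_m^{\otimes d}=\sum_qu_qv_q\tp\), and put
\(F=m^{-d}\sum_q\lambda_q^{2/3}\).

Let \(h\) be a multiple of \(m\). Let \(\mathcal W\subseteq[m]^h\) be the set
of words containing each letter exactly \(h/m\) times, ordered
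lexicographically. Two words are compared at their first difference:
\begin{equation}
 \one\{b<a\}=\sum_{l=1}^h\one\{a_{<l}=b_{<l}\}\,S_m(a_l,b_l).
 \label{eq:lex}
\end{equation}
For \(\alpha=(a^1,\ldots,a^d)\in\mathcal W^d\) and \(\mathbf l\in[h]^d\), write
\(\alpha_{\mathbf l}=(a^r_{l_r})_r\in[m]^d\) for the tuple of letters and
\(\alpha_{<\mathbf l}=(a^r_{<l_r})_r\) for the tuple of prefixes. As inner
indices take the triples \((\mathbf l,\rho,q)\), where \(\rho\) is a tuple of
words of lengths \(l_r-1\). Define
\[
 L_{\alpha,(\mathbf l,\rho,q)}
 =\one\{\alpha_{<\mathbf l}=\rho\}\,u_q(\alpha_{\mathbf l}),
 \qquad
 R_{(\mathbf l,\rho,q),\alpha}
 =\one\{\alpha_{<\mathbf l}=\rho\}\,v_q(\alpha_{\mathbf l}).
\]
The product of \(d\) copies of \eqref{eq:lex} shows that
\(LR=S_{|\mathcal W|}^{\otimes d}\).

For fixed \(\alpha\), the tuple \(\alpha_{\mathbf l}\) takes every value in
\([m]^d\) exactly \((h/m)^d\) times. By \eqref{eq:balanced}, every row of \(L\)
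has squared norm \(h^dF\), and every column of \(R\) has \(\ell_1\) norm
\(h^dF\). Consequently \(\ctwo(\Td)^{2/3}\leq h^dF\) whenever
\(n<|\mathcal W|\).

The number \(|\mathcal W|\) is the largest of at most \((h+1)^m\) multinomial
coefficients with sum \(m^h\). For fixed \(m\) we can therefore take
\(h=(1+o(1))\log n/\log m\), and the upper limit is at most \(F/(\log m)^d\).
The infimum of this quantity over representations and over \(m\) is
\(\kappa_d\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:kappa} and Lemma~\ref{lem:basic}(a),
\begin{equation}
 \kappa_d(\log(n+1))^d\leq n^{-d}\nuc(\Td)
 \leq\cfrob(\Td)^{2/3}\leq\ctwo(\Td)^{2/3}.
 \label{eq:chain}
\end{equation}
With Lemma~\ref{lem:lift}, this proves \eqref{eq:main} and also
\begin{equation}
 \lim_{n\to\infty}\frac{\nuc(\Td)}{(n\log n)^d}=\kappa_d.
 \label{eq:limit}
\end{equation}
Evaluating the limit along powers of two, Theorem~\ref{thm:product} gives
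\(\kappa_d>0\).
\end{proof}

\begin{corollary}[Unequal side lengths]
\label{cor:sides}
For all \(n_1,\ldots,n_d\geq1\), both costs of
\(T_{n_1}\otimes\cdots\otimes T_{n_d}\) are
\(\Theta_d\bigl(\prod_r(\log(n_r+1))^{3/2}\bigr)\).
\end{corollary}

\begin{proof}
For the upper bound, take Kronecker products of one-dimensional
factorizations. For the lower bound, shrink each side \(n_r\geq4\) to the
largest power of two not exceeding it, and each other side to one point.
Theorem~\ref{thm:product} in the remaining coordinates, or \(\nuc(T_1)=1\) if
none remain, bounds the nuclear power below by \(c_d\prod_rn_r\log(n_r+1)\).
Now apply Lemma~\ref{lem:basic}(a).
\end{proof}

\section{A Fourier lower bound for the constant}
\label{sec:fourier}

Throughout this appendix, \(\beta=(7/8)^7\).

\begin{lemma}[Rank inequality]
\label{lem:rank}
If \(I_m=\sum_qa_qb_q\tp\) with \(a_q,b_q\in\mathbb C^m\), then
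\(m\leq\sum_q\min\{1,\norm{a_q}_2\norm{b_q}_2\}\).
\end{lemma}

\begin{proof}
Let \(B=\{q:\norm{a_q}_2\norm{b_q}_2>1\}\), and let \(\Pi\) be the orthogonal
projection onto \(\{a_q:q\in B\}^\perp\). Then
\(m-|B|\leq\tr\Pi=\sum_{q\notin B}b_q\tp\Pi a_q
\leq\sum_{q\notin B}\norm{a_q}_2\norm{b_q}_2\).
\end{proof}

\begin{lemma}[One atom across all cutoffs]
\label{lem:scalar}
Let \(\Lambda>0\), and let \(\mu_1,\mu_2,\ldots\geq0\) have sum at most
\(\Lambda^2\). Define \(h(t)\geq0\) by
\(h(t)^2=\frac35t^{5/3}\sum_{j\leq t}j^{4/3}\mu_j\). Then
\[
 \int_0^\infty\min\{1,h(t)\}\,\frac{dt}{t^2}
 \leq\Bigl(\frac{243\beta}{40}\Lambda^2\Bigr)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put \(s_0=(7/8)^6\). Let \(\omega(s)=s^2/\beta\) on \((0,s_0]\) and
\(\omega(s)=s^{5/6}\) on \([s_0,1]\). Then
\(\int_0^1\omega(s)s^{-2}\,ds=8/7+6/7=2\). We claim that
\begin{equation}
 s^{4/3}\int_s^1\frac{r^{-1/3}}{\omega(r)}\,dr\leq\frac{3\beta}4
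 \qquad(0<s\leq1).
 \label{eq:weight}
\end{equation}
For \(s\geq s_0\) the left side is \(6z^7(1-z)\) with \(z=s^{1/6}\). Its
maximum is \(3\beta/4\), attained at \(s=s_0\). For \(s<s_0\) the integral is
\(\frac{3\beta}4(s^{-4/3}-s_0^{-4/3})+\frac{3\beta}4s_0^{-4/3}\), so equality
holds in \eqref{eq:weight}.

For \(J>0\), Cauchy--Schwarz and \eqref{eq:weight} give
\begin{align*}
 \Bigl(\int_0^Jh(t)\frac{dt}{t^2}\Bigr)^2
 &\leq\int_0^J\omega(t/J)\frac{dt}{t^2}
      \int_0^J\frac{h(t)^2}{\omega(t/J)}\frac{dt}{t^2}\\
 &=\frac2J\cdot\frac35\sum_{j\leq J}\mu_jj^{4/3}
      \int_j^J\frac{t^{-1/3}}{\omega(t/J)}\,dt
 \leq\frac9{10}\beta\Lambda^2J.
\end{align*}
The integral in the statement is thus at most \(a\sqrt J+1/J\), where
\(a^2=\frac9{10}\beta\Lambda^2\). The minimum over \(J\) is
\((27a^2/4)^{1/3}\).
\end{proof}

\begin{theorem}[Explicit lower bound]
\label{thm:fourier}
One has \(\kappa_1^3\geq40/(243\pi^2\beta)\).
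\end{theorem}

\begin{proof}
Let \(B=T_n-\frac12\one\one\tp\), so that \(\nuc(B)\leq\nuc(T_n)+n\). If
\(\zeta^n=-1\), then
\[
 \sum_{l\leq i}\zeta^l-\frac12\sum_{l\leq n}\zeta^l
 =\frac{\zeta}{\zeta-1}\,\zeta^i.
\]
Order these roots as \(\zeta_1,\ldots,\zeta_n\) by increasing absolute
argument, so that \(|\arg\zeta_j|\leq\pi j/n\). The vectors
\(f_j=n^{-1/2}(\zeta_j^i)_{i\leq n}\) form an orthonormal eigenbasis of \(B\),
and the eigenvalues satisfy \(|\eta_j|^{-1}=|\zeta_j-1|\leq\pi j/n\).

Given a representation \(B=\sum_qu_qv_q\tp\), define
\[
 a_q(j)=\frac{\norm{v_q}_1}{\sqrt n\,\eta_j}f_j^*u_q,\qquad
 b_q(j)=\frac{\sqrt n}{\norm{v_q}_1}v_q\tp f_j,\qquad
 \mu_{qj}=\frac{|a_q(j)|^2}{j^2},
\]
with \(\mu_{qj}=0\) for \(j>n\). Then \(\sum_qa_qb_q\tp=I_n\) and
\(|b_q(j)|\leq1\). By Parseval's identity,
\(\sum_j\mu_{qj}\leq\pi^2\lambda_q^2/n^3\). Let \(h_q\) be the function of
Lemma~\ref{lem:scalar} for this sequence.

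For \(1\leq t\leq n\), put \(m=\lfloor t\rfloor-1\). The vectors
\((j^{-1/3}a_q(j))_{j\leq m}\) and \((j^{1/3}b_q(j))_{j\leq m}\) represent
\(I_m\). Their squared norms are at most \(\sum_{j\leq t}j^{4/3}\mu_{qj}\) and
\(\sum_{j\leq m}j^{2/3}\leq\frac35t^{5/3}\), respectively.
Lemma~\ref{lem:rank} yields \(t-2\leq\sum_q\min\{1,h_q(t)\}\). Integrating
against \(dt/t^2\) over \([1,n]\) and using Lemma~\ref{lem:scalar},
\[
 \log n-2\leq\Bigl(\frac{243\pi^2\beta}{40}\Bigr)^{1/3}
 \frac1n\sum_q\lambda_q^{2/3}.
\]
Take the infimum over representations, divide by \(\log n\), and use
\eqref{eq:limit}.
\end{proof}

\section{A spline upper bound for the constant}
\label{sec:spline}

In this appendix, norms and inner products of functions are those of
\(L_2(\R)\). Let \(\mathcal V_a\) be the space of continuous functions that
are affine between consecutive points of \(a\mathbb Z\). Each
\(g\in\mathcal V_a\) equals \(\sum_ig(ai)\phi_{a,i}\), where the \emph{hats}
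\(\phi_{a,i}(y)=\max\{0,1-|y/a-i|\}\) are nonnegative and sum to one.
Integration over each cell gives
\begin{equation}
 \sum_ig(ai)^2=\frac1a\norm g^2+\frac a6\norm{g'}^2
 \qquad(g\in\mathcal V_a\cap L_2).
 \label{eq:nodal}
\end{equation}
Let \(\chi_x=\one_{(-\infty,x]}\), and let \(F_a=F_a^x\in\mathcal V_a\)
minimize \(\norm{\chi_x-F_a}\). Equivalently, \(\chi_x-F_a\) belongs to
\(L_2\) and is orthogonal to \(\mathcal V_a\cap L_2\). The symbol \(\E\)
denotes the average of a periodic function of \(x\) over a period.

\begin{lemma}[Spline approximation of a step]
\label{lem:step}
Put \(e_0=\frac1{20}+\frac{\sqrt3}{30}\) and
\(e_1=\frac3{10}+\frac{\sqrt3}2\). For \(a>0\) and integers \(k\geq20\),
\[
 \E\norm{\chi_x-F_a}^2=e_0a,\qquad
 \E\norm{F_a'}^2=\frac{e_1}a,\qquad
 \frac{0.85}{ka}\leq\E\langle F_a',F_{ka}'\rangle\leq\frac{1.15}{ka}.
\]
Also, \(|\chi_x(y)-F_a(y)|\leq C(2-\sqrt3)^{|y-x|/a}\) for an absolute \(C\).
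\end{lemma}

\begin{proof}
By scaling and translation, take \(a=1\) and \(0\leq x<1\). Orthogonality to
the hats says that \(F_1(i-1)+4F_1(i)+F_1(i+1)\) equals \(6\) for
\(i\leq-1\), \(6-3(1-x)^2\) for \(i=0\), \(3x^2\) for \(i=1\), and \(0\) for
\(i\geq2\). Put \(r=2-\sqrt3\), so that \(r^2-4r+1=0\). The square-summable
nodal errors \(z_i=F_1(i)-\chi_x(i)\) are then
\[
 z_i=-p(-r)^{-i}\quad(i\leq0),\qquad z_i=q(-r)^{i-1}\quad(i\geq1),
\]
where the equations at \(i=0,1\) give
\[
 (1+\sqrt3)(p+q)=6x^2-6x+1,\qquad (3+\sqrt3)(q-p)=6x-3.
\]
This proves the decay estimate. It also gives \(\E(p+q)=0\),
\(\E(p+q)^2=r/10\) and \(\E(q-p)^2=r/2\), whence \(\E(p^2+q^2)=3r/10\).
Summing geometric series,
\begin{align*}
 \E\sum_iz_i^2&=\frac{\E(p^2+q^2)}{1-r^2}=\frac{\sqrt3}{20},\\
 \E\sum_i(z_{i+1}-z_i)^2&=\E(p+q)^2+\sqrt3\,\E(p^2+q^2)=e_1-1.
\end{align*}
Since \(\norm{F_1'}^2=1-2(p+q)+\sum_i(z_{i+1}-z_i)^2\), its mean is \(e_1\).

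Let \(G\in\mathcal V_1\) interpolate \(\chi_x\) at the integers. Then
\(\norm{\chi_x-G}^2=(x^3+(1-x)^3)/3\) has mean \(1/6\). By Pythagoras and
\eqref{eq:nodal} for \(F_1-G\),
\[
 \E\norm{\chi_x-F_1}^2
 =\frac16-\Bigl(\frac{\sqrt3}{20}-\frac{e_1-1}6\Bigr)=e_0.
\]

Finally, let \(x\) be uniform on \([0,k)\), keep the notation
\(z_i=F_1(i)-\chi_x(i)\), and put \(\delta_l=F_k((l+1)k)-F_k(lk)\). Integrating
over the cells of length \(k\),
\[
 k\langle F_1',F_k'\rangle
 =-\delta_0+\sum_l\delta_l\,(z_{(l+1)k}-z_{lk}).
\]
The computations above, rescaled, give \(\E(-\delta_0)=1\) and
\(\E\sum_l\delta_l^2=e_1\). Because \(z_i\) depends only on \(x-i\), we have
\(\E\sum_lz_{lk}^2=\sqrt3/(20k)\). By Cauchy--Schwarz, the mean of the last sum
has absolute value at most \((e_1\sqrt3/(5k))^{1/2}<0.15\).
\end{proof}

\begin{theorem}[Hat-function factorization]
\label{thm:spline}
One has \(\kappa_1^3\leq2.121/(\log20)^3\).
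\end{theorem}

\begin{proof}
For \(a=20^j\), define the following elements of \(\mathcal V_a\):
\[
 M_a=\frac{19F_a+F_{20a}}{20},\qquad
 \Delta_a=F_a-F_{20a},\qquad g_a=M_a-M_{20a}.
\]
Thus \(20g_a=19\Delta_a+\Delta_{20a}=19F_a-18F_{20a}-F_{400a}\). The spaces are
nested, so \(\Delta_a\) is orthogonal to \(\Delta_{20a}\) and to
\(\chi_x-F_a\). Lemma~\ref{lem:step} gives \(\E\norm{\Delta_a}^2=19e_0a\), and
hence
\[
 \frac1a\E\norm{g_a}^2=19e_0\cdot\frac{361+20}{400}<1.9498.
\]
Next expand \(\norm{g_a'}^2\). The cross term between \(F_a'\) and
\(F_{400a}'\) has negative mean and may be omitted. The same lemma gives
\[
 \frac a6\E\norm{g_a'}^2\leq\frac1{2400}
 \Bigl[e_1\Bigl(361+\frac{324}{20}+\frac1{400}\Bigr)
 -\frac{684\cdot0.85}{20}+\frac{36\cdot1.15}{400}\Bigr]<0.1712.
\]
By \eqref{eq:nodal},
\begin{equation}
 \E\sum_ig_a(ai)^2<2.121.
 \label{eq:level}
\end{equation}

Let \(n=20^H\) with \(H\geq2\), and index \(T_n\) by \(0,\ldots,n-1\). For
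\(0\leq x<n\), consider the identity
\begin{equation}
 \chi_x=(\chi_x-M_1)+\sum_{j=0}^{H-2}g_{20^j}+M_{n/20}
 \label{eq:telescope}
\end{equation}
at the points \(0,\ldots,n-1\). Expand each of its \(H+1\) summands in the hats
with nodes in \([0,n]\), using nodal values as coefficients. Use mesh \(1\) for
the first summand, \(20^j\) for \(g_{20^j}\), and \(n/20\) for the last. Let
the rows of \(R\) be these \(H+1\) groups of sampled hats. Each group is a
nonnegative partition of unity, so \(\norm R_{1\to1}=H+1\).

Let \(\ell(x)\) be the resulting row of coefficients. The first group
contributes \(O(1)\) to \(\norm{\ell(x)}_2^2\), by the decay estimate. So does
the last, which has \(21\) bounded coefficients. The sums in \eqref{eq:level}
for the other groups have periods dividing \(n\). The average of
\(\norm{\ell(x)}_2^2\) over \([0,n)\) is therefore at most \(2.121H+O(1)\).

For \(x\in[i,i+1)\), identity \eqref{eq:telescope} says that \(\ell(x)R\) is
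row \(i\) of \(T_n\). Choose \(x_i\in[i,i+1)\) at which \(\norm{\ell(x)}_2^2\)
is at most its average on that interval, and let \(L\) have rows
\(\ell(x_i)\). Then \(LR=T_n\), and \eqref{eq:chain} gives
\[
 \kappa_1^3(H\log20)^3\leq\cfrob(T_n)^2\leq(H+1)^2\bigl(2.121H+O(1)\bigr).
\]
Let \(H\to\infty\).
\end{proof}

\section{The remainder in one dimension}
\label{sec:remainder}

Write \(f(n)=\nuc(T_n)/n\). By Theorem~\ref{thm:spline}, \(\kappa_1<0.43\).

\begin{lemma}[Stability under low-rank changes]
\label{lem:stable}
If \(B\) has rank at most \(k\), then
\(\nuc(T_{km}-B)\geq km\,(f(m)-2)\).
\end{lemma}

\begin{proof}
Split the indices into \(k\) consecutive blocks of length \(m\). Let \(P\) be
the orthogonal projection onto the span of the block indicators and the
columns of \(B\), so that \(\tr P\leq2k\). The columns of
\(T_{km}-I_k\otimes T_m\) are constant on blocks. Hence
\((I-P)(T_{km}-B)=(I-P)(I_k\otimes T_m)\), whose diagonal blocks are
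\(T_m-P_{aa}T_m\). Subadditivity and Lemma~\ref{lem:basic}(b),(d) give
\[
 \nuc(T_{km}-B)\geq\sum_{a=1}^k\bigl(\nuc(T_m)-m(\tr P_{aa})^{2/3}\bigr)
 \geq km\bigl(f(m)-2^{2/3}\bigr),
\]
where the last step uses concavity.
\end{proof}

\begin{lemma}[A window of atoms pays for a smaller prefix matrix]
\label{lem:window}
Let \(T_n=\sum_{q\geq1}u_qv_q\tp\), and put \(\xi_q=\lambda_qn^{-3/2}\), with
\(\xi_q=0\) beyond the last atom. If \(M=km\) divides \(n\), then
\[
 f(m)-3\leq\sum_{k<q\leq M}\xi_q^{2/3}
 +M^{1/3}\Bigl(\sum_{q>M}\xi_q\Bigr)^{2/3}.
\]
\end{lemma}

\begin{proof}
Split \([n]\) into \(M\) equal consecutive blocks. In each block choose one row
index and one column index, all uniformly and independently. The selected
submatrix differs from \(T_M\) by a diagonal \(0/1\) matrix, whose nuclear
power is at most \(M\). By independence and Jensen's inequality, the restricted
atoms have weights \(\lambda_q'\) with
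\(\E\lambda_q'\leq(M/n)^{3/2}\lambda_q=M^{3/2}\xi_q\).

Let \(B\) be the sum of the first \(k\) restricted atoms.
Lemma~\ref{lem:stable}, with Lemma~\ref{lem:basic}(c) for the atoms beyond
\(M\), gives
\[
 M(f(m)-2)\leq\nuc(T_M-B)\leq M+\sum_{k<q\leq M}(\lambda_q')^{2/3}
 +M^{1/3}\Bigl(\sum_{q>M}\lambda_q'\Bigr)^{2/3}.
\]
Take expectations, apply Jensen's inequality again, and divide by \(M\).
\end{proof}

\begin{theorem}[Bounded nuclear remainder]
\label{thm:remainder}
For every \(m\geq1\), \(f(m)<\kappa_1\log m+7\).
\end{theorem}

\begin{proof}
Take any representation of \(T_n\) with \(n=m2^H\), sorted so that \(\xi_q\) is
nonincreasing. Put \(\Sigma=\sum_q\xi_q^{2/3}\) and \(M_s=m2^s\). We sum
Lemma~\ref{lem:window} over \(k=2^s\), \(0\leq s\leq H\). Each \(q\) belongs to
at most \(1+\log_2m\) of the windows \((2^s,M_s]\). Monotonicity gives
\[
 \sum_{q>M_s}\xi_q\leq\sum_{t\geq s}M_t\xi_{M_t},
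 \qquad
 M_t\xi_{M_t}^{2/3}\leq2\sum_{M_t/2<q\leq M_t}\xi_q^{2/3}.
\]
By subadditivity of the power \(2/3\), the tail terms therefore sum to at most
\[
 \sum_{t\geq0}(M_t\xi_{M_t})^{2/3}\sum_{s\leq t}M_s^{1/3}
 \leq\frac1{1-2^{-1/3}}\sum_{t\geq0}M_t\xi_{M_t}^{2/3}
 \leq\frac{2\Sigma}{1-2^{-1/3}}\leq10\Sigma.
\]
The infimum of \(\Sigma\) over representations is \(f(n)\). Hence
\[
 (H+1)(f(m)-3)\leq(11+\log_2m)\,f(m2^H).
\]
By \eqref{eq:limit}, \(f(m2^H)/(H+1)\to\kappa_1\log2\) as \(H\to\infty\). Thus
\(f(m)\leq\kappa_1\log m+3+11\kappa_1\log2\), and \(11\kappa_1\log2<4\).
\end{proof}

\begin{lemma}[Selecting indices with similar norms]
\label{lem:select}
If \(f(N)<F\) and \(N\geq n(F+2)^2\), then \(\ctwo(T_n)^{2/3}\leq F+2\).
\end{lemma}

\begin{proof}
Choose a balanced representation of \(T_N\) with
\(\sum_q\lambda_q^{2/3}\leq NF\). The numbers \(a_i=\sum_qu_q(i)^2\) and
\(b_i=\sum_q|v_q(i)|\) each have average at most \(F\). By Markov's inequality,
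at least \(N/(F+1)\) indices satisfy \(a_i+2b_i<3(F+1)\). On these indices
\(\lfloor2b_i/3\rfloor\) takes at most \(F+2\) values, so some value \(l\)
occurs at least \(n\) times. For \(n\) such indices,
\[
 a_i\leq a:=3(F+1-l),\qquad b_i\leq b:=\tfrac32(l+1).
\]
The principal submatrix on these indices is \(T_n\). Restricting the
representation and using the arithmetic--geometric mean inequality gives
\(\ctwo(T_n)^{2/3}\leq(ab^2)^{1/3}\leq(a+2b)/3=F+2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Theorems~\ref{thm:fourier} and~\ref{thm:spline} give \eqref{eq:numbers};
numerically, \(0.04247<\kappa_1^3<0.07890\). The lower bounds in
\eqref{eq:rem-nuc} and \eqref{eq:rem-cost} are contained in \eqref{eq:chain}.
The upper bound in \eqref{eq:rem-nuc} is Theorem~\ref{thm:remainder}.

For the remaining bound, put \(X=12+\log n\), \(N=\lceil nX^2\rceil\) and
\(F=\kappa_1\log N+7\). Then \(f(N)<F\). Since \(\kappa_1<0.43\) and
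\(X\geq12\),
\[
 F+2\leq\kappa_1\log n+0.86\log X+9.01
 \leq0.43X+0.86\log X+3.85\leq X.
\]
Lemma~\ref{lem:select} applies, and the first inequality in this display
yields \eqref{eq:rem-cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Insert \eqref{eq:main} into \eqref{eq:errors}. For \(d=1\) the coefficient is
\(K=2\kappa_1^3(\log2)^3\), and \(0.04247<\kappa_1^3<0.07890\) gives
\(0.0282<K<0.0526\).
\end{proof}

\end{document}
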